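# Exact limits to approximation from gridded data for curves with points of inflection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall and Raimondo gave an $L^1$ rate of $(n^{-1}\log n)^{4/3}$ for approximating a twice-differentiable curve without points of inflection from vertex colors on a grid of width $n^{-1}$. We drop the curvature assumption. To each curve with $\gamma\ge2$ bounded derivatives we attach an explicit quantity $R_n$. It gives a two-point lower bound for every estimator, and a single estimator has risk $O(R_n+n^{-4/3})$, even under light-tailed additive noise. For $\gamma=2$ the bounds match at every curve. In that case an ordinary inflection of a smooth curve leaves the rate $n^{-4/3}$ intact if and only if its slope $\theta$ satisfies $\inf q^8|\theta-p/q|>0$. We give the corresponding criterion for every integer $\gamma\ge 2$ and every flat point of finite order, and exact minimax rates for certain classes with $\gamma\ge3$. For curves without inflection we also show that the error of noiseless local linear fitting, averaged over vertical shifts, has exact order $n^{-4/3}(\log n)^{2/3}$ at the best fixed bandwidth.

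## 1. Introduction.

**1.1. *What a grid fails to record.*** A curve $y=g(x)$ divides the vertices of a square grid of width $n^{-1}$ into black ones above it and white ones below. Different curves can produce the same colors, and the distance between such curves limits every method of reconstruction.

For random designs the minimax theory is set out by Korostelev and Tsybakov (1993). For regular grids, Hall and Raimondo (1997, 1998) related accuracy to arithmetic properties of the slope. Their 1998 paper, called HR below, obtains the $L^1$ rate $(n^{-1}\log n)^{4/3}$ by local linear fitting when $|g''|$ is bounded away from zero and infinity. It also states a minimax lower bound of $n^{-4/3}$ for randomly placed curves. Remark 2.4 of HR argues, from the example of a straight line, that zeros of $g''$ are a real obstacle, but it does not say what an isolated zero costs. The question matters, since every smooth boundary with both convex and concave parts has a point of zero curvature.

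The closest related work concerns the counting of lattice points. Colin de Verdière (1977) showed that a zero of curvature of order $k-2$ can produce a discrepancy of size $n^{1-1/k}$ when its tangent has rational slope, and that $O(n^{2/3})$ is restored under a Diophantine condition. Müller and Nowak (1985) and Peter (2000) refined this; see the survey of Ivić, Krätzel, Kühleitner and Nowak (2004). Those results concern one signed count for a given curve, whereas we must control all curves compatible with the data. For noiseless data and nonvanishing curvature, the order $n^{-4/3}$ is familiar from convex hulls of lattice points [Bárány and Larman (1998)], and we do not regard it as new.

**1.2. *Summary of results.*** Suppose the curve is known to have $\gamma\ge2$ bounded derivatives. Theorem 2.1 constructs, next to any such $g$, two curves that have identical colors and whose $L^1$ distance is at least a multiple of an explicit quantity $R_n(g)$. Theorem 2.2 gives an estimator with risk $O\{R_n(g)+n^{-4/3}\}$. Neither result requires curvature or random placement of the grid. The bounds always agree when $\gamma=2$. For $\gamma\ge3$ they agree when $R_n(g)$ is at least of order $n^{-4/3}$, and we do not determine the rate below that level.

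Theorem 2.3 gives a necessary and sufficient condition for $R_n(g)=O(n^{-s})$, where $1<s\le4/3$, for smooth curves whose flat points have finite order. Theorem 2.4 deduces minimax rates. Theorem 2.5 returns to the setting of HR and finds how much of their logarithmic factor is needed by their estimator.

**1.3. *Origin of the exponent 8.*** The vertices lie on lines of slope $p/q$ with vertical spacing $\delta=(nq)^{-1}$. A bump of height $\delta$ with bounded second derivative has length about $\delta^{1/2}$. It can be hidden between two of these lines wherever $g'$ is within $\delta^{1/2}$ of $p/q$. Near an ordinary inflection of slope $\theta$, this happens along an interval of length $\delta^{1/4}$, provided $|\theta-p/q|\le\delta^{1/2}$. The hidden area is then $\delta^{5/4}$, which exceeds $n^{-4/3}=(q\delta)^{4/3}$ precisely when $\delta^{1/2}<q^{-8}$. The main task is to prove that, above the level $n^{-4/3}$, there is no other way to hide a perturbation.

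## 2. Lower bounds and their attainment.

Let $\mathscr I=[0,1]$, and let $\|\cdot\|$ denote the norm of $L^1(\mathscr I)$. Fix an integer $\gamma\ge2$. Write $\mathscr F_\gamma(B)$ for the class of $\gamma$ times differentiable functions on $\mathscr I$ with $|g^{(j)}|\le B$ for $0\le j\le\gamma$. The vertex $(i/n,j/n)$, where $0\le i\le n$, is white if $j/n\le g(i/n)$ and black otherwise. We observe

$$Y_{ij}=I\{j/n\le g(i/n)\}+\xi_{ij},\tag{2.1}$$

where the $\xi_{ij}$ are independent and identically distributed, with zero mean and a moment generating function that is finite near the origin. The noiseless case $\xi_{ij}=0$ is included. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless otherwise stated, they depend only on the parameters of the function class and on the noise distribution.

Throughout, $r=p/q$ is a rational in lowest terms with $q\ge1$, and $\delta_r=(nq)^{-1}$. Put

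$$w_r(t,h)=|g'(t)-r|\,h+\sum_{j=2}^{\gamma-1}|g^{(j)}(t)|\,h^j+h^\gamma .$$

Let $h_r(t)$ be the positive solution of $w_r(t,h)=\delta_r$, and define

$$H(t)=\max_r h_r(t),\qquad R_n(g)=\int_{\mathscr I}H(t)^\gamma\,dt.\tag{2.2}$$

The maximum exists and is at most 1, because $h_r(t)\le\min\{\delta_r^{1/\gamma},\delta_r/|g'(t)-r|\}$. Roughly, $H(t)$ is the largest $h$ for which a tube about the curve, of length $h$ and height $h^\gamma$, is thin enough to fit between adjacent lines of vertices.

By Dirichlet's theorem, for any real $u$ and $Q\ge1$ there is an $r$ with

$$q\le Q,\qquad |u-r|\le(qQ)^{-1}.\tag{2.3}$$

Taking $u=g'(t)$ and $Q=n^{1/3}$ gives $w_r(t,h)/\delta_r\le n^{2/3}h+Cn^{4/3}h^2$ for $h\le1$. Hence $H\ge cn^{-2/3}$, and so

$$R_n(g)\ge cn^{-4/3}\quad\text{when }\gamma=2.\tag{2.4}$$

**THEOREM 2.1.** *Let $g\in\mathscr F_\gamma(B)$, $\beta>0$ and $n\ge1$. There are a translate $g_0=g+v$, with $0\le v\le n^{-1}$, and a function $g_1$, with $g_1-g_0\in\mathscr F_\gamma(\beta)$, which give every vertex the same color and satisfy*

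$$\|g_1-g_0\|\ge c\max\{R_n(g_0),R_n(g_1)\}.$$

*Here $R_n(g_0)=R_n(g)$, and $c$ depends only on $\gamma$, $B$ and $\beta$.*

**THEOREM 2.2.** *Under model (2.1) there is an estimator $\hat g$, depending only on the data, $n$, $\gamma$ and $B$, such that*

$$E\|\hat g-g\|\le C\{R_n(g)+n^{-4/3}\}$$

*for all $g\in\mathscr F_\gamma(B)$ and $n\ge1$.*

**REMARK 2.1.** *The sense in which the bounds match.* Let $g\in\mathscr F_\gamma(B/2)$ and $\beta=B/4$, and let $n\ge4/B$. Then $g_0$ and $g_1$ lie in $\mathscr F_\gamma(B)$ and generate identically distributed data. Every estimator therefore has risk at least $cR_n(g_i)$ at $g_i$, for at least one of $i=0,1$.

For a formulation without estimators, let $D_n(g)$ be the supremum of $\|f-g-v\|$ over all $0\le v\le n^{-1}$ and all $f\in\mathscr F_\gamma(B)$ that produce the same colors as $g+v$. Theorem 2.1 and Lemma 3.2 below give

$$cR_n(g)\le D_n(g)\le C\{R_n(g)+n^{-4/3}\}.\tag{2.5}$$

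By (2.4), $D_n(g)\asymp R_n(g)$ when $\gamma=2$. Measuring difficulty by a hardest alternative follows Donoho and Liu (1991) and Cai and Low (2015). Note that $\gamma$ is the smoothness *assumed* of the competing curves, so an infinitely differentiable $g$ has a different $R_n(g)$ for each $\gamma$.

We next evaluate $R_n$. Call $t_0$ a *flat point of order* $k\ge3$ if $g''(t_0)=\dots=g^{(k-1)}(t_0)=0$ and $g^{(k)}(t_0)\ne0$. An ordinary inflection has order 3. To each $k\ge2$ attach the numbers

$$m=\min(k,\gamma),\qquad \sigma=1-\frac1m,\qquad \tau=\frac\gamma m+\frac{\sigma}{k-1}.\tag{2.6}$$

**THEOREM 2.3.** *Let $g$ be infinitely differentiable on $\mathscr I$, suppose that every zero of $g''$ has finite order, and let $1<s\le4/3$. Then $R_n(g)=O(n^{-s})$ if and only if, at each flat point $t_0$ for which $\tau<s$, the slope $\theta=g'(t_0)$ satisfies*

$$\inf_{p/q}\,q^{\mu}\,|\theta-p/q|>0,\qquad\text{where }\ \mu=\frac{\sigma s}{s-\tau}.\tag{2.7}$$

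*If a flat point has rational slope, then $R_n(g)\ge c(g)\,n^{-\tau}$ for all $n$.*

By (2.5), the same condition is necessary and sufficient for $D_n(g)=O(n^{-s})$.

**REMARK 2.2.** *When the rate $n^{-4/3}$ survives.* For $s=4/3$ the first few exponents $\mu$ are as follows.

| | $k=3$ | $k=4$ | $k=5$ |
|---|---|---|---|
| $\gamma=2$ | $8$ | $4$ | $16/5$ |
| $\gamma=3$ | no condition | $8$ | $16/3$ |
| $\gamma=4$ | no condition | $12$ | $48/7$ |

If $\gamma=2$, all flat points have order 3 and one of them has rational slope, then $R_n(g)\asymp n^{-5/4}$. Thus an ordinary inflection can spoil the rate of reconstruction, although it does not spoil the bound $O(n^{2/3})$ for lattice point discrepancy.

**REMARK 2.3.** *Examples.* Since $\sigma\ge1/2$ and $\tau>1$, we always have $\mu>2$. So (2.7) holds for almost every slope and, by the theorem of Roth (1955), for every algebraic irrational. Take $\gamma=2$. A nonlinear polynomial with rational coefficients then has $R_n\asymp n^{-4/3}$ if and only if none of its flat points in $\mathscr I$ has rational slope. The curve $y=\cos\pi x$ also has $R_n\asymp n^{-4/3}$. This uses the fact that the irrationality exponent of $\pi$ is less than 8. Salikhov (2008) bounded it by $7.61$, and Zeilberger and Zudilin (2020) by $7.11$.

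For $2\le k\le\gamma$ and $0<b<B$, let $\mathscr F_{\gamma,k}(b,B)$ be the class of $g\in\mathscr F_\gamma(B)$ such that $\max_{2\le j\le k}|g^{(j)}(t)|\ge b$ for all $t\in\mathscr I$.

**THEOREM 2.4.** *If $3\le k\le\gamma\le\frac43k-1$, then under model (2.1), as $n\to\infty$,*

$$\inf_{\tilde g}\ \sup_{g\in\mathscr F_{\gamma,k}(b,B)}E\|\tilde g-g\|\asymp n^{-(\gamma+1)/k},$$

*where the infimum is over all estimators. For $k=\gamma=2$ the order is $n^{-4/3}$.*

**REMARK 2.4.** *Smoothness and inflection.* For $k=\gamma\ge3$ the rate is $n^{-1-1/\gamma}$. In particular, if ordinary inflections are admitted, a third derivative restores the rate $n^{-4/3}$ and yields nothing more.

Finally we consider fixed bandwidths and noiseless data. Call a rule $\tilde g$ *$h$-local* if $\tilde g(t)$ uses only the colors in the strip $|x-t|\le h$. Let $\bar g(t)$ be the height at $t$ of a line that misclassifies the fewest vertices in this strip, with ties broken in any measurable way. This is the approximant of HR with equal weights. Writing $\tilde g_v$ for the result of applying $\tilde g$ to the colors of $g+v$, put

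$$\mathscr E(\tilde g)=n\int_0^{1/n}\|\tilde g_v-g-v\|\,dv.$$

**THEOREM 2.5.** *Let $g\in\mathscr F_{2,2}(b,B)$.*

(a) *If $C/n\le h\le n^{-3/5}$, every $h$-local rule satisfies $\mathscr E(\tilde g)\ge c(n^2h)^{-1}\log(nh)$.*

(b) *If $C/n\le h\le1/4$, then $\mathscr E(\bar g)\asymp h^2+(n^2h)^{-1}\log(nh)$. The upper bound also holds for each individual translate.*

**REMARK 2.5.** *The logarithmic factor.* The smallest order in (b) is $n^{-4/3}(\log n)^{2/3}$, attained at $h\asymp(n^{-2}\log n)^{1/3}$. For this approximant, therefore, the power $4/3$ of the logarithm in HR can be lowered to $2/3$ and no further.

**REMARK 2.6.** *Local polynomials.* Formula (2.9) of HR proposes the bound $O\{h(nh)^{-\gamma+\varepsilon}+h^2\}$ for local polynomials of degree $\gamma-1$. At $h=n^{-\gamma/(\gamma+1)}$ this is $O(n^{\varepsilon-2\gamma/(\gamma+1)})$, whereas (a) gives the lower bound $cn^{-(\gamma+2)/(\gamma+1)}\log n$. For $\gamma\ge3$, the proposed bound therefore cannot hold uniformly over the translates of any curve in $\mathscr F_{2,2}(b,B)$. This does not decide whether other bandwidths achieve the same rate for smoother curves.

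**REMARK 2.7.** *A correction.* The pointwise bound in Theorem 2.1 of HR has first term $A_2h/(q_Nq_{N+1})$, where $q_N$ and $q_{N+1}$ are the denominators of consecutive convergents of the slope. This is too small when $q_{N+1}$ is very large. The lines $y=ux+1/(4n)$ and $y=ux+1/(2n)$ have the same colors for $0<u<1/(4n)$, yet that term tends to zero with $u$. Inequality (3.7) below replaces it by $C/(nq_N)$. Part (b) confirms the integrated rate claimed in HR for $\bar g$.

## 3. Technical arguments.

We use three elementary facts repeatedly. First, for each $r$ the vertices lie on the lines $y-rx=l\delta_r$, $l\in\mathbb Z$, and on each of these lines their abscissas form a progression of step $q/n$. Second,

$$w_r(t,\lambda h)\ge\lambda\,w_r(t,h)\qquad(\lambda\ge1).\tag{3.1}$$

Third, let $\rho$ be a measurable function on $E\subset\mathscr I$, bounded away from zero and infinity. Then there are finitely many $t_i\in E$ such that the intervals $[t_i-\rho(t_i),t_i+\rho(t_i)]$ are disjoint and

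$$\int_E\rho^\gamma\le6\cdot2^\gamma\sum_i\rho(t_i)^{\gamma+1}.\tag{3.2}$$

Indeed, Vitali's selection ensures that each $t\in E$ has $\rho(t)\le2\rho(t_i)$ and $|t-t_i|\le3\rho(t_i)$ for some $i$.

**PROOF OF THEOREM 2.1.** Apply (3.2) with $\rho=H$ and $E=\mathscr I$. Write $H_i=H(t_i)$, let $r_i$ attain the maximum in (2.2) at $t_i$, and put $\delta_i=\delta_{r_i}$ and $\phi_i(x)=g(x)-r_ix$. With $\epsilon=1/\{8(1+B)\}$, Taylor's theorem and (3.1) give

$$|\phi_i(x)-\phi_i(t_i)|\le(1+B)\,w_{r_i}(t_i,\epsilon H_i)\le\delta_i/8\qquad(|x-t_i|\le\epsilon H_i).$$

Let $G$ be the set of $i$ for which $\{\phi_i(t_i)+v\}/\delta_i$ has fractional part in $[\frac14,\frac12]$. If $v$ is uniform on $[0,n^{-1}]$, each $i$ belongs to $G$ with probability $\frac14$. We can therefore fix $v$ so that

$$\Sigma:=\sum_{i\in G}H_i^{\gamma+1}\ge cR_n(g).$$

Choose a smooth even function $\psi\ge0$, not identically zero, supported in $(-\epsilon,\epsilon)$ and satisfying $|\psi^{(j)}|\le\min(\beta,\frac18)$ for $0\le j\le\gamma$. Set $g_0=g+v$ and

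$$g_1(x)=g_0(x)+\sum_{i\in G}H_i^\gamma\,\psi\{(x-t_i)/H_i\}.$$

The bumps have disjoint supports and $H_i\le1$, so $g_1-g_0\in\mathscr F_\gamma(\beta)$. At least half of each bump lies over $\mathscr I$, so $\|g_1-g_0\|\ge c\Sigma$. Since $H_i^\gamma\le\delta_i$, on the $i$th support both $\{g_0(x)-r_ix\}/\delta_i$ and $\{g_1(x)-r_ix\}/\delta_i$ stay in a single interval $[l+\frac18,l+\frac34]$ with $l\in\mathbb Z$. No vertex changes color.

It remains to bound $R_n(g_1)$. Let $\tilde H$ be the function $H$ formed from $g_1$. Off the supports, $\tilde H=H$. On the $i$th support, $|g_1^{(j)}-g^{(j)}|\le H_i^{\gamma-j}$ for $j\ge1$. If $h=\tilde H(x)\ge H_i$ there, with maximizer $r$, then the function $w_r$ formed from $g$ satisfies

$$w_r(x,h)\le\delta_r+(\gamma-1)h^\gamma\le\gamma\delta_r.$$

By (3.1), $h\le\gamma H(x)$. Hence $R_n(g_1)\le\gamma^\gamma R_n(g)+\Sigma\le C\Sigma$. □

**PROOF OF THEOREM 2.2.** We first show that a band which is too wide to fit between adjacent lines of vertices contains a fixed proportion of the expected number of vertices. Dissecting a curve by rational approximations to its slope is classical [see Huxley (1996)]. Looking for vertices near crossings of lattice lines is the idea behind the bound of Bambah and Chowla (1947).

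We use two facts about polynomials $P$ of degree less than $\gamma$ on an interval $J$. The first is Markov's inequality, $\max_J|P'|\le2\gamma^2|J|^{-1}\max_J|P|$. The second is equivalence of norms: if $t\in J$ and $J'$ is a subinterval with $|J'|\ge c|J|$, then

$$\max_{J'}|P|\asymp\max_J|P|\asymp\sum_j|P^{(j)}(t)|\,|J|^j.$$

**LEMMA 3.1.** *There is a constant $K=K(\gamma,B)$ with the following property. Let $P$ be a polynomial of degree less than $\gamma$ with $|P''|\le3B$ on an interval $J\subset\mathscr I$, and let $\Delta=|J|^\gamma$. Suppose that $n^2\Delta^{3/2}\ge K$ and*

$$\Delta+|J|\max_J|P'-r|\ge K\delta_r\quad\text{for every }r.\tag{3.3}$$

*Then the band $\{x\in J,\ P(x)<y<P(x)+\Delta\}$ contains at least $cn^2\Delta|J|$ vertices.*

**PROOF.** Put $Q=8/(n\Delta)$. If $Q<1$, then $n|J|\ge n\Delta>8$, and it suffices to count column by column. Assume $Q\ge1$, and note that $Q^3\le512n/K^2$.

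Cut $J$ into pieces from left to right. At the left endpoint $x$ of a piece, choose $r$ by (2.3) with $u=P'(x)$. End the piece when $|P'-r|$ first reaches $2/(qQ)$, or when $J$ ends. For a piece $J'$ write $\delta=\delta_r$ and $\eta=\max_{J'}|P'-r|\le2/(qQ)$. Call $J'$ *good* if

$$|J'|\ge q/n\quad\text{and}\quad\Delta+\eta|J'|\ge(4+10\gamma^2)\delta.$$

Every piece except possibly the last has $\eta=2/(qQ)$ and $|J'|\ge(3BqQ)^{-1}$. For such a piece, both $n|J'|/q$ and $\eta|J'|/\delta$ are at least $n/(3BQ^3)$, so it is good when $K$ is large.

Suppose the last piece has length at least $|J|/2$. For $K\ge16$ we then have $|J'|\ge\Delta^{1/2}/2\ge Q/n$. Also $\eta\ge c\max_J|P'-r|$, so by (3.3) this piece is good too when $K$ is large. Thus, whatever the length of the last piece, good pieces cover at least half of $J$. It suffices to find $cn^2\Delta|J'|$ vertices of the band over each good piece.

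Put $\phi(x)=P(x)-rx$. A vertex on the line $y-rx=l\delta$ lies in the band exactly when $\phi(x)<l\delta<\phi(x)+\Delta$. Note that $\eta q/n\le\Delta/4$.

Suppose first that $\Delta\ge4\delta$. The piece contains at least $n|J'|/(2q)$ disjoint half-open intervals of length $q/n$. On each of them $\phi$ varies by at most $\Delta/4$, so at least $3\Delta/(4\delta)-1\ge\Delta/(2\delta)$ lines stay in the band throughout the interval. Each such line supplies one vertex. The total is at least $n^2\Delta|J'|/4$.

Suppose instead that $\Delta<4\delta$, and let $\omega=\max_{J'}\phi-\min_{J'}\phi$. Markov's inequality and goodness give $\omega\ge\eta|J'|/\gamma^2\ge10\delta$. Hence at least $\omega/(2\delta)$ integers $l$ satisfy $[l\delta-\Delta,l\delta]\subset\phi(J')$. For each of them, $l\delta-\Delta<\phi<l\delta$ on an open interval of length at least $\Delta/\eta\ge4q/n$. This interval supplies at least $n\Delta/(2q\eta)$ vertices on the $l$th line. The total is at least $n^2\Delta\omega/(4\eta)\ge n^2\Delta|J'|/(4\gamma^2)$. □

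Write $\epsilon_n=n^{-4/3}$, and let $S_\lambda(f,g)$ be the set of vertices $(x,y)$ with

$$\min\{f(x),g(x)\}+\lambda\epsilon_n<y<\max\{f(x),g(x)\}-\lambda\epsilon_n .$$

**LEMMA 3.2.** *For all $f,g\in\mathscr F_\gamma(B)$,*

$$\|f-g\|\le C\{R_n(g)+\epsilon_n+n^{-2}\,\#S_2(f,g)\}.$$

**PROOF.** Let $E$ be the set where $|f-g|>M(H^\gamma+\epsilon_n)$, with $M$ a large constant and $H$ formed from $g$. Only the integral over $E$ needs attention.

Put $\kappa=2^{-\gamma-1}/(3B+1)$. For $t\in E$, let $D=|f(t)-g(t)|$ and $h=h(t)=(\kappa D)^{1/\gamma}\le\frac12$. Choose an interval $J_0\subset\mathscr I$ of length $h$ with $t$ as an endpoint. Let $P$ and $T$ be the Taylor polynomials of degree $\gamma-1$ of $g$ and $f-g$ at $t$. On $J_0$ their remainders are at most $B\kappa D$ and $2B\kappa D$ in absolute value, and $|P''|\le3B$.

Since $|T(t)|=D$, Markov's inequality yields an interval $J\subset J_0$ of length $h/(4\gamma^2)$ on which $|T|\ge D/2$. Put $\Delta=|J|^\gamma\le\kappa D$, and take $M\ge16$. If $T>0$ on $J$, all vertices of the band

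$$x\in J,\qquad P(x)+D/4<y<P(x)+D/4+\Delta$$

belong to $S_2(f,g)$. If $T<0$ on $J$, the same holds for the band between $P-D/4-\Delta$ and $P-D/4$.

We have $\Delta\ge cM\epsilon_n$ and $h\ge(\kappa M)^{1/\gamma}H(t)$. For $M\ge\kappa^{-1}$, equivalence of norms and (3.1) give, for every $r$,

$$\Delta+|J|\max_J|P'-r|\ge c\,w_r(t,h)\ge c(\kappa M)^{1/\gamma}\delta_r .$$

So Lemma 3.1 applies once $M$ is large enough. It gives at least $cn^2h(t)^{\gamma+1}$ elements of $S_2(f,g)$ with $|x-t|\le h(t)$. Applying (3.2) with $\rho=h$, we obtain

$$\int_E|f-g|=\kappa^{-1}\int_Eh^\gamma\le Cn^{-2}\,\#S_2(f,g).\qquad\square$$

We now define $\hat g$ by pairwise tests, following the method of Le Cam and Birgé [see Birgé (2006)]. By Kolmogorov and Tikhomirov (1959), $\mathscr F_\gamma(B)$ contains an $\epsilon_n$-net $\mathscr N$ for the supremum norm with $\log\#\mathscr N\le C\epsilon_n^{-1/\gamma}\le Cn^{2/3}$. For $f_1,f_2\in\mathscr N$, say that $f_1$ *beats* $f_2$ if the sum of $[Y_{ij}-I\{j/n\le f(i/n)\}]^2$ over $S_1(f_1,f_2)$ is no larger for $f=f_1$ than for $f=f_2$. Let $d(f)$ be the greatest $L^1$ distance from $f$ to an element that beats it, and let $\hat g$ minimize $d$ over $\mathscr N$.

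Take $f_0\in\mathscr N$ uniformly within $\epsilon_n$ of $g$. One of $\hat g$ and $f_0$ beats the other, so

$$\|\hat g-f_0\|\le\max\{d(\hat g),d(f_0)\}=d(f_0).$$

For $f\in\mathscr N$ let $N=\#S_1(f,f_0)$. On $S_1(f,f_0)$ the colors given by $f_0$ are correct and those given by $f$ are wrong. Thus $f$ beats $f_0$ only if a sum of $N$ of the errors, with fixed signs, is at least $N/2$. By Chernoff's bound this has probability at most $e^{-cN}$.

Put $\rho_n=R_n(g)+\epsilon_n$. Since $S_2(f,g)\subset S_1(f,f_0)$, Lemma 3.2 gives $N\ge cn^2(\|f-f_0\|-C\rho_n)$. Consequently

$$\Pr\{d(f_0)>C\rho_n+x\}\le\min\{1,\exp(Cn^{2/3}-cn^2x)\}\qquad(x>0).$$

Integrating over $x$ gives $E\,d(f_0)\le C\rho_n$, and the theorem follows. □

**PROOF OF THEOREM 2.3.** For $k\ge2$ put $a=(k-2)/(k-1)$. From (2.6),

$$\tau+a\sigma=\gamma/m+\sigma\ge3/2.\tag{3.4}$$

**LEMMA 3.3.** *Let $g\in\mathscr F_\gamma(B)$, $k\ge2$ and $|\theta|\le B$. Suppose that on an interval $J$ the function $g'$ is strictly monotone, that $|g''|\ge b|g'-\theta|^a$, and that $w_r(t,h)\ge bh^m$ for all $r$ and all $0<h\le1$. Then*

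$$\int_JH^\gamma\le Cn^{-4/3}+C\sum_{r:\,|r-\theta|<q^{-2}}\delta_r^\tau\min\Big\{1,\Big(\frac{\delta_r^\sigma}{|r-\theta|}\Big)^a\Big\},\tag{3.5}$$

*where $C=C(\gamma,k,b,B)$ and zeroth powers are read as 1. The sum has at most nine terms in each range $Q\le q<2Q$. In particular, the integral is at most $C(n^{-4/3}+n^{-\tau})$.*

**PROOF.** Fix $r$, and write $\delta=\delta_r$, $\rho=\delta^\sigma$ and $\eta=|r-\theta|$. On $J$,

$$h_r\le\min\{C\delta^{1/m},\,\delta/|g'-r|\}\le C\delta^{1/m}\min\{1,\rho/|g'-r|\}.$$

Substituting $u=g'(t)$, we obtain

$$\int_Jh_r^\gamma\le C\delta^{\gamma/m}\int\min\Big\{1,\frac{\rho^2}{(u-r)^2}\Big\}\frac{du}{|u-\theta|^a}\le C\delta^{\gamma/m}\rho\,(\rho+\eta)^{-a}.\tag{3.6}$$

For the last step, split the integral at $|u-\theta|=(\rho+\eta)/4$. On the outer part, use the fact that the minimum has integral $4\rho$. On the inner part, the minimum is at most $C\rho/(\rho+\eta)$, and $|u-\theta|^{-a}$ has integral at most $C(\rho+\eta)^{1-a}$.

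The points where the maximizer in (2.2) has $q>n^{1/3}$ contribute at most $n^{-4/3}$ to $\int_JH^\gamma$. A maximizer also satisfies $|r|\le B+1$, since otherwise the integer nearest to $g'(t)$ would do better. It remains to sum (3.6) over $q\le n^{1/3}$ and $|r|\le B+1$.

Fractions with $Q\le q<2Q$ are at least $(2Q)^{-2}$ apart. At most nine of them have $\eta<q^{-2}$, and these give the sum in (3.5). The others satisfy $\sum\eta^{-a}\le CQ^2$, because $a<1$. By (3.4) and (3.6) they contribute at most $CQ^2(nQ)^{-3/2}$. Summing over dyadic $Q\le n^{1/3}$ gives $Cn^{-4/3}$. □

In the rest of this proof, constants may depend on $g$ and $s$. When $\tau<s$, put $q_*=n^{(s-\tau)/\tau}$ and $z=q/q_*$. Since $\mu-\sigma=\sigma\tau/(s-\tau)$, we have

$$\delta_r^\tau=n^{-s}z^{-\tau},\qquad\delta_r^\sigma q^\mu=z^{\mu-\sigma}.$$

*Sufficiency.* There are finitely many flat points. Near one of order $k$, we have $|g''|\asymp|t-t_0|^{k-2}$, $|g'-\theta|\asymp|t-t_0|^{k-1}$ and $|g^{(k)}|\asymp1$. So Lemma 3.3 applies on a short interval on each side of $t_0$. On the remaining intervals it applies with $k=2$, for which $\tau\ge3/2$. All intervals with $\tau\ge s$ contribute $O(n^{-s})$.

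If $\tau<s$ and (2.7) holds, each term of the sum in (3.5) is at most

$$Cn^{-s}\min\{z^{-\tau},\,z^{a(\mu-\sigma)-\tau}\}.$$

The second exponent is positive, since $a\sigma>s-\tau$ by (3.4). The sum over dyadic ranges of $q$ is therefore $O(n^{-s})$.

*Necessity.* Let $t_0$ be a flat point of order $k$. Suppose that $|r-\theta|\le\delta^\sigma$, where $\delta=\delta_r$, and put $\ell=\delta^{\sigma/(k-1)}$. For $|t-t_0|\le\ell$ we have $|g'(t)-r|\le C\delta^{1-1/m}$ and

$$|g^{(j)}(t)|\le C\ell^{k-j}\le C\delta^{1-j/m}\qquad(2\le j<m).$$

The last inequality uses $(k-j)/(k-1)\ge(m-j)/(m-1)$. The derivatives of order $m$ to $\gamma$ are bounded, so $w_r(t,c\delta^{1/m})\le\delta$ for small $c$. Hence

$$R_n(g)\ge c\,\ell\,\delta^{\gamma/m}=c\,\delta^\tau .$$

If $\theta$ is rational, taking $r=\theta$ gives $R_n(g)\ge cn^{-\tau}$ for all $n$.

Now suppose that $\theta$ is irrational, $\tau<s$ and (2.7) fails. Choose fractions along which $\lambda=q^\mu|\theta-r|\to0$, and take

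$$n=\big\lfloor q^{-1}|\theta-r|^{-1/\sigma}\big\rfloor=\big\lfloor\lambda^{-1/\sigma}q^{\tau/(s-\tau)}\big\rfloor .$$

Then $n\to\infty$, $|r-\theta|\le\delta_r^\sigma$ and $z\to0$. Therefore $n^sR_n(g)\ge cz^{-\tau}\to\infty$. □

**PROOF OF THEOREM 2.4.** For the lower bound, apply Theorem 2.1 with $g(x)=\frac12(b+B)x^k/k!$ and $\beta=(B-b)/4$. For large $n$, both $g_0$ and $g_1$ belong to $\mathscr F_{\gamma,k}(b,B)$. If $k\ge3$, Theorem 2.3 gives $R_n(g)\ge cn^{-\tau}$ with $\tau=(\gamma+1)/k$. If $k=\gamma=2$, use (2.4).

For the upper bound, take $g$ in the class and cut $\mathscr I$ into a bounded number of intervals of length at most $b/(2B)$. On each of them, some $j\in[2,k]$ has $|g^{(j)}|\ge b/2$ throughout. Indeed, either a derivative of order $2\le j<k$ reaches $b$ in absolute value somewhere in the interval, and the mean value theorem applies, or $|g^{(k)}|\ge b$ everywhere in it.

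We apply Lemma 3.3 with $j$ in place of $k$. Its condition on $w_r$ is clear, and when $j=2$ so are the other conditions. Suppose $j\ge3$. By Rolle's theorem, $g''$ and $g'''$ each have at most $j-2$ zeros in the interval. Cut at these zeros, so that $g'$ is strictly monotone and $|g''|$ is monotone on each piece. Let $t_0$ be the endpoint of a piece at which $|g''|$ is least, and put $\theta=g'(t_0)$. An equally spaced difference of $g''$, of order $j-2$ and spanning the interval between $t_0$ and $t$, shows that $|g''(t)|\ge c|t-t_0|^{j-2}$. Hence

$$|g'(t)-\theta|\le|g''(t)|\,|t-t_0|\le C|g''(t)|^{(j-1)/(j-2)},$$

which is the remaining condition.

It follows that $R_n(g)\le C(n^{-4/3}+n^{-(\gamma+1)/k})$ uniformly over the class. Theorem 2.2 completes the proof. □

**PROOF OF THEOREM 2.5.** (a) Put $Q=\min\{nh,(16Bnh^2)^{-1}\}$. In the stated range of $h$ we have $Q\ge c(nh)^{1/2}$. For $q\le Q$ define

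$$E_r=\{t\in\mathscr I:|g'(t)-r|\le\delta_r/(16h)\}.$$

These sets are disjoint, since distinct fractions differ by at least $(qq')^{-1}$. If $r\in g'(\mathscr I)$, then $|E_r|\ge c\delta_r/h$.

Let $t\in E_r$ and $\phi(x)=g(x)-rx$. In the strip about $t$,

$$|\phi(x)-\phi(t)|\le\delta_r/16+Bh^2\le\delta_r/8.$$

So $\tilde g_v(t)$ is constant in $v$ while $\{\phi(t)+v\}/\delta_r$ stays in an interval $[l+\frac14,l+\frac34]$ with $l\in\mathbb Z$. These values of $v\in[0,n^{-1}]$ form at most $q+1$ intervals, of total length $(2n)^{-1}$. On an interval of length $\lambda$, the integral of $|\tilde g_v(t)-g(t)-v|$ is at least $\lambda^2/4$. By the Cauchy–Schwarz inequality, the mean error at $t$ is at least $\delta_r/32$.

The interval $g'(\mathscr I)$ has length at least $b$. It therefore contains at least $b\varphi(q)-\nu(q)$ reduced fractions with denominator $q$, where $\varphi$ is Euler's function and $\nu$ counts divisors. Hence, once $nh$ is large enough,

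$$\mathscr E(\tilde g)\ge\frac c{n^2h}\sum_{q\le Q}\frac{b\varphi(q)-\nu(q)}{q^2}\ge\frac{c\log(nh)}{n^2h}.$$

(b) Absorb $v$ into $g$. Fix $t$, let $J=[t-h,t+h]\cap\mathscr I$, and let $M(F,G)$ count the vertices over $J$ that the curves $F$ and $G$ color differently.

Consider a *block*, meaning a half-open interval of length $q/n$, on which $|F'-r|$ and $|G'-r|$ are at most $Cq^{-2}$. Both $F(x)-rx$ and $G(x)-rx$ vary by $O(\delta_r)$ on the block, and each line $y-rx=l\delta_r$ has exactly one vertex over it. The number of differently colored vertices over the block is therefore $n^2\int|F-G|+O(1)$, the integral being over the block. Over part of a block, the number is at most $\max|F-G|/\delta_r+O(1)$.

*Upper bound.* Suppose that $q\le nh/8$ and $|g'(t)-r|\le q^{-2}$. Let $L_0$ be the tangent at $t$, let $\bar L$ be the fitted line, and put $D=\max_J|\bar L-L_0|$. Since $g$ lies between $L_0-Bh^2$ and $L_0+Bh^2$, counting by blocks gives $M(L_0,g)\le Cn^2h(h^2+\delta_r)$.

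On an end quarter of $J$, the difference $\bar L-L_0$ has constant sign and absolute value at least $D/2$. Counting between $L_0$ and $L_0\pm D/2$ there gives $M(\bar L,L_0)\ge cn^2h(D-C\delta_r)$. Optimality of $\bar L$ implies $M(\bar L,L_0)\le2M(L_0,g)$. Thus

$$|\bar g(t)-g(t)|\le D\le C\{h^2+(nq)^{-1}\}.\tag{3.7}$$

Choose $r$ by (2.3) with $u=g'(t)$ and $Q=nh/8$. A given denominator is used on a set of $t$ of measure at most $C/Q$. Integrating (3.7) now proves the upper bound.

*Lower bound.* Put $A=n^2h^3$. If $A$ is bounded, the claim follows from (a). If $h>n^{-3/5}$, the term $h^2$ dominates. In view of (a), it therefore suffices to prove that $\|\bar g-g\|\ge ch^2$ when $A$ exceeds a large constant. Assume $g''\ge b$; the case $g''\le-b$ differs only in sign.

Apply (2.3) with $u=g'(t)$ and $Q=h^{-1/2}$. The set of $t$ for which $q<\epsilon Q$ has measure at most $C\epsilon$. So $q\asymp h^{-1/2}$ on a subset of $[\frac14,\frac34]$ of measure at least $\frac14$. For $t$ in this subset, both $nh/q$ and $h^2/\delta_r$ are of order $A^{1/2}$, and (3.7) gives $D\le Ch^2$.

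Let $L^*$ be the chord of $g$ through the points with abscissas $t\pm h/2$. On $J$, the functions $g$, $\bar L$ and $L^*$ are within $Ch^2$ of one another, and their slopes are within $Cq^{-2}$ of $r$. Counting by blocks gives

$$M(L,g)=n^2\int_J|L-g|+O(A^{1/2})\qquad(L=\bar L,\ L^*).$$

The sign of $L^*-g$ is $+1$ on the middle half of $J$ and $-1$ on the rest, so it is orthogonal to all linear functions on $J$. Using this and the optimality of $\bar L$, we obtain

$$2\int_{t-h/2}^{t+h/2}(g-\bar L)_+\le\int_J|\bar L-g|-\int_J|L^*-g|\le Ch^3A^{-1/2}.\tag{3.8}$$

Suppose that $\bar L(t)-g(t)\le bh^2/64$. Since $g''\ge b$, on at least one side of $t$ we would have $g-\bar L\ge bh^2/64$ for $h/4\le|x-t|\le h/2$. The left side of (3.8) would then be at least $bh^3/128$, which is impossible for large $A$. Hence $\bar g(t)-g(t)>bh^2/64$ on a set of measure at least $\frac14$. □
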